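# The Price of Copying in Regular Constraint Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular constraint propagation (RCP) is complete for orderable string constraints, a fragment introduced by Hague, Jeż, Lin, Markgraf and Rümmer. We determine the complexity of this fragment when the functions are concatenation, reversal, rational functions and `replaceAll` with constant patterns. The cost comes from *copying equations*, the calls of `replaceAll` whose subject and replacement are both variables. If their replacements range over a fixed regular language $Y$, satisfiability is EXPSPACE-complete for finite $Y$, 2-NEXPTIME-complete for infinite bounded $Y$, and TOWER-complete for every other $Y$. Earlier work essentially covers the two extremes, constant and arbitrary replacements. For fixed $d$, we also show that the problem is $(d+1)$-EXPSPACE-complete with $d$ copying equations, and $(d+2)$-NEXPTIME-complete if any number of further ones with bounded replacements are allowed. Finally, we construct orderable constraints whose refutations need a non-elementary number of inferences in every calculus that propagates languages through one equation at a time, even with non-regular languages and arbitrary cuts.

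## 1 Introduction

Programs routinely build strings by filling templates and rewriting their input. To verify such a program, a string solver must reason about concatenation, transductions and replacement together. This combination is undecidable in general, so completeness guarantees are given for fragments, notably the straight-line [2, 3, 4] and the chain-free [5] constraints.

Hague et al. [1] placed both inside the *orderable* fragment. They proved that every unsatisfiable orderable constraint can be refuted by RCP, which pushes regular languages forwards and backwards through equations. Their theorem bounds neither the cost of deciding the fragment nor the size of the refutations.

Two extremes can be read off the work of Chen et al. [2]. Straight-line constraints with nondeterministic transducers are EXPSPACE-complete when `replaceAll` inserts only constants, and non-elementary when it inserts arbitrary strings. An orderable constraint can express a nondeterministic transducer by two morphisms, so the full orderable fragment is non-elementary too. We ask which replacements can be afforded, and whether a stronger form of propagation would give short proofs.

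**Contributions.** We work with concatenation, reversal, rational functions and `replaceAll` with constant patterns. An equation $x=\mathtt{replaceAll}(u,p,y)$ is *copying* if $u$ and $y$ are both variables. It is *bounded* if $y$ has a regular constraint whose language is *bounded*, that is, contained in some $w_1^*\cdots w_k^*$. Otherwise it is *unbounded*.

Our **first contribution** is the following classification of orderable constraints, for each fixed $d\ge0$.

| Copying equations allowed | Satisfiability |
|---|---|
| at most $d$ | $(d+1)$-EXPSPACE-complete |
| at most $d$ unbounded, any number of bounded | $(d+2)$-NEXPTIME-complete |
| any number | TOWER-complete |

The second row is the main new result. One replacement ranging over $a^*$ already raises the complexity from EXPSPACE to 2-NEXPTIME. Further bounded replacements add nothing, although such a step can enlarge a finite automaton superpolynomially.

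Our **second contribution** is a trichotomy. If the replacements of all copying equations range over a fixed regular language $Y$, the problem is complete for EXPSPACE, 2-NEXPTIME or TOWER. It is elementary exactly when $Y$ is bounded. The same holds for the straight-line constraints with nondeterministic transducers of [2].

Our **third contribution** is a non-elementary lower bound on the number of inferences in a refutation. It holds for every calculus that derives constraints on single variables from one equation at a time, whatever languages it uses and however it represents them.

**Organization.** Section 2 gives two examples and Section 3 defines the fragment. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats the size of proofs. Section 7 discusses related work and Section 8 concludes. Auxiliary proofs are in the appendices.

## 2 Motivating Examples

### 2.1 Padding

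Consider
$$x=\mathtt{replaceAll}(u,\star,y)\ \land\ u\in(\star\#)^*\ \land\ y\in a^*.$$
It says that all $\#$-terminated blocks of $x$ are equal. Suppose that forward propagation from other equations yields
$$x\in (a^2)^+\#(a^3)^+\#\cdots(a^N)^+\#.$$
This language has an automaton with $O(N^2)$ states. It forces $y\in(a^\lambda)^+$, where $\lambda=\operatorname{lcm}(2,\dots,N)$ is exponential in $N$. The automaton for $y$ is large, but it is just one counter that is tested once, at the end of the word. Section 4 shows that such counters cannot be used to repeat the blow-up.

### 2.2 Copying a List

Now let $y\in(a^*b)^*$, and require the successive blocks of $x$ to lie in $((a^j)^*b)^*$ for $j=2,\dots,N$. This forces $y\in((a^\lambda)^*b)^*$. The large counter is now tested at every $b$, so it can drive a further computation. Section 5 iterates a construction of this kind.

## 3 Orderable Constraints and Copying

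### 3.1 String Constraint Fragment

A constraint is a conjunction of regular constraints $x\in L$ and equations of the forms
$$x=\alpha,\qquad x=\mathtt{reverse}(y),\qquad x=T(y),\qquad x=\mathtt{replaceAll}(u,p,y).$$
Here $\alpha$ is a concatenation of variables and constants, $T$ is a one-way transducer defining a partial function, and $p$ is a nonempty constant. The last function replaces the leftmost non-overlapping occurrences of $p$ in the *subject* $u$ by the *replacement* $y$.

If $y$ is a constant, we regard this equation as a transducer equation. If $u$ is a constant, we regard it as a concatenation. In the remaining case it is copying.

The alphabet is part of the input. Upper bounds allow $L$ to be given by a nondeterministic automaton. Lower bounds need only ordinary regular expressions.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The classes $k$-EXPSPACE and $k$-NEXPTIME use the resource bound $\exp_k(\mathrm{poly}(n))$. TOWER uses $\exp_{e(n)}(1)$ for elementary functions $e$, and TOWER-hardness refers to elementary reductions [7].

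We use a classical property of regular languages [8].

**Lemma 3.1.** *Let $Y$ be accepted by an automaton with $n$ states.*

1. *If $Y$ is bounded, each of its words has the form $w_1^{j_1}\cdots w_k^{j_k}$ with $k\le2n$ and all $|w_i|\le n$.*
2. *Otherwise $Y\supseteq v\{w_0,w_1\}^*v'$ for some words with $w_0\ne w_1$ and $|w_0|=|w_1|$.*

### 3.2 Flow Sequences

A *flow sequence* deletes all equations, one at a time, by steps of two kinds.

- A *backward step* deletes an equation whose left-hand variable occurs only once in the current equations. It *eliminates* that variable.
- A *forward step* deletes a non-copying equation whose right-hand variables each occur only once in the current equations. It eliminates those variables.

A constraint is *orderable* if it has a flow sequence. This is the definition of [1] for our functions. Copying equations cannot be deleted forwards because their images need not be regular.

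For the upper bounds we normalize constraints in polynomial time. Fresh variables reduce every concatenation to equations $x=yz$, and we treat $x=y$ as a transducer equation. A transducer that turns the matches of $p$ into a fresh letter $\star$ reduces a copying equation to $x=u[\star/y]$, the substitution of $y$ for $\star$. The original variables are restricted to the original alphabet. These changes preserve orderability and the numbers of bounded and unbounded copying equations.

Automata and transducers have one initial and one final state. A transition reads at most one letter and writes at most one letter.

## 4 Upper Bounds

**Theorem 4.1.** *Fix $d\ge0$. Satisfiability of the orderable constraints of Section 3 is*

- *(a) in $(d+1)$-EXPSPACE if there are at most $d$ copying equations;*
- *(b) in $(d+2)$-NEXPTIME if there are at most $d$ unbounded copying equations;*
- *(c) in TOWER in general.*

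Throughout this section, $n$ is the size of the normalized constraint.

### 4.1 Propagating Finite Automata

*Proof of Theorem 4.1(a) and (c).* We follow one branch of RCP nondeterministically. Each variable carries a nonempty list of automata, read as an intersection. Write $A[p,q]$ for $A$ with initial state $p$ and final state $q$.

Consider the next equation of the flow sequence, with left-hand variable $x$. In a forward step, take the product of the list of each argument, and append an automaton for the image to the list of $x$. In a backward step, do the following for each $A=A[q_0,q_f]$ in the list of $x$.

- For a transducer or reversal, give the argument an automaton for the preimage of $L(A)$.
- For $x=yz$, guess a state $q$. Give $A[q_0,q]$ to $y$ and $A[q,q_f]$ to $z$.
- For $x=u[\star/y]$, guess a set $R$ of pairs of states. Give $y$ all $A[p,q]$ with $(p,q)\in R$. Give $u$ the automaton $A$ with its $\star$-transitions replaced by $R$.

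Then delete the equation and the eliminated variables. These variables occur in no other equation, and preimages under functions commute with intersection. So some outcome of the step is satisfiable exactly when the constraint before it was. At the end, test each remaining intersection for nonemptiness.

We store automata as expressions. They are built from explicitly given automata and transducers by product, concatenation, reversal, image, preimage and $A\mapsto A[p,q]$. A state is a nested tuple whose length is linear in the size of the expression. We never remove $\varepsilon$-transitions, so a transition can be tested in polynomial space by recursion on the expression.

Let $S\ge n$ bound the total size of the stored expressions. A non-copying step multiplies $S$ by $O(n)$. For a copying step we write the automata out explicitly, which replaces $S$ by $2^{O(S)}$.

There are at most $n$ steps. Hence $S\le\exp_{d+1}(\mathrm{poly}(n))$ in case (a), and $S\le\exp_{O(n)}(n)$ always. The final tests take nondeterministic space polynomial in $S$, and Savitch's theorem finishes the proof. ∎

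### 4.2 Bounded Copying Has Compressible Solutions

For part (b) we separate the counters of Section 2.1 from the control states. Let $\mathbb N_{\theta,p}$ be the quotient of $(\mathbb N,+)$ that identifies numbers which are at least $\theta$ and congruent modulo $p$.

**Definition 4.2.** A *counting automaton* $A$ is a finite automaton with state set $Q$ whose transitions carry weights in $G$, a finite product of monoids $\mathbb N_{\theta,p}$. It accepts a word if some path from the initial to the final state reads the word and has total weight in a given set $F\subseteq G$. Its *size* is
$$\|A\|=|Q|+\log_2|G|.$$

Let $\pi(G)\le|G|$ be the product of the periods $p$ of the factors of $G$. Let $\mu_A(w)$ be the set of triples $(p,g,q)$ such that some path from $p$ to $q$ reads $w$ and has weight $g$. Then $\mu_A(ww')$ is determined by $\mu_A(w)$ and $\mu_A(w')$. For $R\subseteq Q\times G\times Q$, let $A^R$ be $A$ with its $\star$-transitions replaced by $R$.

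The usual constructions for intersection, concatenation, reversal, and image and preimage under a transducer increase size polynomially. The first two take the product of the monoids, and reversal uses commutativity.

A *straight-line program* (SLP) is an acyclic grammar with exactly one rule, $X\to a$ or $X\to YZ$, for each nonterminal. Its size is the number of nonterminals. The empty word has size $0$.

We need three lemmas, proved in Appendix B. The first adapts an exchange argument of Eisenbrand and Shmonin [9].

**Lemma 4.3.** *Put $\kappa(G)=2\log_2|G|+6$. Every finite multiset over $G$ can be replaced by one with the same cardinality and sum whose support consists of at most $\kappa(G)$ of the original elements.*

**Lemma 4.4.** *Put $\theta=(|Q||G|)^2$ and $P=|Q|!\,\pi(G)$. Then $\mu_A(w^{j+P})=\mu_A(w^j)$ for every word $w$ and every $j\ge\theta$.*

The factorial involves only $|Q|$, so $\log(\theta+P)$ is polynomial in $\|A\|$. This is what makes bounded copying cheap.

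**Lemma 4.5.** *Let $T$ be a possibly non-functional transducer, and let $x$ have an SLP of size $\ell$. If $T$ relates some word of $L(A)$ to $x$, then some such word has an SLP of size polynomial in $\ell$, $|T|$ and $\|A\|$.*

Two special cases will be useful. If $T$ erases its input, we get that every nonempty $L(A)$ contains a word with an SLP of size polynomial in $\|A\|$. If we invert a given transducer and let $A$ accept everything, we get that rational functions increase SLP size polynomially.

*Proof of Theorem 4.1(b).* We show that a satisfiable constraint has a solution whose values have SLPs of size $\exp_{d+2}(\mathrm{poly}(n))$.

Fix any solution $\sigma$. Attach to each variable $v$ a counting automaton $A_v$, initially the product of its regular constraints with trivial weights. To *impose* a language on $v$ means to intersect $A_v$ with it. We delete the equations in flow order so that each step has two properties.

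- **(I)** The assignment $\sigma$ solves the remaining system.
- **(II)** Every solution of the remaining system extends to a solution of the system before the step. The new values have SLPs of size polynomial in $n$, the sizes of the automata, and the SLP sizes of the given values.

Let $x$ be the left-hand variable of the next equation, and let $A=A_x$.

*Forward step.* Impose on $x$ the image of the languages of the arguments. Property (I) is clear. For (II), use Lemma 4.5 in the case of a transducer. In the other cases the arguments are a prefix and a suffix of the value of $x$, or its reversal, and these have SLPs of linear size.

In each backward step below, the imposed languages contain the values given by $\sigma$. They also force the right-hand side to be defined and to lie in $L(A)$. This gives (I). It also gives (II), since we can evaluate the right-hand side and each of our functions increases SLP size polynomially.

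*Backward step, transducer or reversal.* Impose the preimage of $L(A)$.

*Backward step, $x=yz$.* Split an accepting path on $\sigma(y)\sigma(z)$ between the two factors. Let $q$ be the state at the split, and let $g,h$ be the weights of the two parts. Impose $(q_0,g,q)\in\mu_A(y)$ and $(q,h,q_f)\in\mu_A(z)$.

*Bounded copying, $x=u[\star/y]$.* By Lemma 3.1, $\sigma(y)=w_1^{j_1}\cdots w_k^{j_k}$ with $k\le2n$ and $|w_i|\le n$. Take $\theta,P$ from Lemma 4.4, and impose on $y$ the language
$$\{w_1^{j'_1}\cdots w_k^{j'_k} : j'_i=j_i\text{ in }\mathbb N_{\theta,P}\text{ for all }i\}.$$
A chain of $k$ loops accepts it, with $O(n^2)$ states and monoid $\mathbb N_{\theta,P}^k$. Its size is polynomial in $n$ and $\|A\|$. By Lemma 4.4, every word of this language has the same set $R=\mu_A(\sigma(y))$ of triples. Impose $L(A^R)$ on $u$.

*Unbounded copying, $x=u[\star/y]$.* Take an accepting path on $\sigma(x)$. For each pair $p,q$, apply Lemma 4.3 to the weights with which this path traverses inserted copies of $\sigma(y)$ from $p$ to $q$. As $G$ is commutative, we obtain $R\subseteq\mu_A(\sigma(y))$ with
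$$|R|\le|Q|^2\kappa(G)\qquad\text{and}\qquad\sigma(u)\in L(A^R).$$
Impose $L(A^R)$ on $u$, and impose $R\subseteq\mu_A(y)$ on $y$. The latter is an intersection of $|R|$ variants of $A$, so it has size $2^{\mathrm{poly}(\|A\|)}$.

Let $s\ge n$ bound the sizes of the automata. Initially $s\le2^{O(n)}$. An unbounded copying step replaces $s$ by $2^{s^{O(1)}}$, and every other step replaces it by $s^{O(1)}$. For $k\ge2$, a bound of the form $\exp_k(\mathrm{poly}(n))$ keeps this form when raised to the power $2^{O(n)}$. Hence $s\le\exp_{d+2}(\mathrm{poly}(n))$ throughout.

By (I), the final languages are nonempty. Choose in each a word with an SLP of size $s^{O(1)}$, and apply (II) at most $n$ times. This gives the claimed solution.

The algorithm guesses these SLPs and verifies them in time polynomial in their size. Regular constraints are checked by multiplying Boolean matrices. An SLP for each right-hand side can be computed in polynomial time: for a transducer, keep the output of one path for each nonterminal and pair of states. Finally, equality of words given by SLPs is decidable in polynomial time [10]. ∎

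## 5 Lower Bounds

**Theorem 5.1.** *Each problem in Theorem 4.1 is hard for the stated class, even if the only function is `replaceAll` with one-letter patterns. In (b), one bounded copying equation with replacement in $a^*$ suffices, besides the $d$ unbounded ones.*

For a regular language $Y$, let $\mathrm{Sat}(Y)$ be the satisfiability problem for orderable constraints of Section 3 that contain $y\in Y$ for the replacement $y$ of every copying equation. Instances may use additional letters.

**Corollary 5.2.** *$\mathrm{Sat}(Y)$ is EXPSPACE-complete if $Y$ is finite, 2-NEXPTIME-complete if $Y$ is infinite and bounded, and TOWER-complete otherwise. The same holds for straight-line constraints in which transducers may be arbitrary rational relations.*

The corollary is proved in Appendix C. For the theorem, we build short constraints that describe very wide grids.

We freely use equations $x=h(z)$ for morphisms $h$, where $z$ is restricted to the source alphabet of $h$. Each is a chain of one-letter replacements by constants: rename the letters to fresh ones, then replace those by their images. The chain can be deleted in either direction. Our only concatenations are $t\#$ and $xx$, which are calls of `replaceAll` with the constant subjects $\star\#$ and $\star\star$.

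A constraint *defines $L$ at $t$* if $L$ is the set of values of $t$ in its solutions, and it has a flow sequence that never eliminates $t$. Suppose further equations share only $t$ with it. Then this sequence, followed by a flow sequence for the further equations, is a flow sequence for the whole.

### 5.1 Defining Wide Grids

A *tile set* is an alphabet $\Gamma$ with a subset of *end tiles* and a relation $V\subseteq\Gamma^2$. A *row* is a word whose last letter is its only end tile. Let $\mathrm{Grid}_M(\Gamma)$ consist of the nonempty concatenations $t_1\cdots t_\ell$ of rows of length $M$ such that $(t_i,t_{i+M})\in V$ for all $i\le\ell-M$.

Consider a word $s_1\#\cdots s_m\#$, with $m\ge1$ and $s_j\in\Gamma^+$, in which some positions are marked. Call it *good* if:

1. $s_1$ ends in an end tile, and its marked letters are exactly its end tiles;
2. within each $s_j$, every two consecutive marked letters are related by $V$;
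3. the final $\#$ is marked.

This is a regular property that does not depend on $M$.

**Lemma 5.3.** *Let $t\in\Gamma^+$ and $m,M\ge1$. Mark every $M$-th position of $(t\#)^m$. The result is good if and only if $t\in\mathrm{Grid}_M(\Gamma)$ and $M\mid m$.*

*Proof.* Condition 1 says that $t$ is a sequence of rows of length $M$. In that case $|t\#|\equiv1\pmod M$, so condition 3 says that $M\mid m$. In copy $j+1$, position $i$ of $t$ is marked exactly when $i+j\equiv0\pmod M$. If $M\mid m$, every residue class is marked in some copy. Condition 2 then tests exactly the pairs $(t_i,t_{i+M})$. ∎

To produce the marks we use a binary counter. Its tile set is $\Delta=\{0,1\}^3$. A tile holds an old bit, a new bit and an end flag. Two tiles are related if the new bit of the first is the old bit of the second. An *increment row* is a row whose pairs (old, new) spell a word in
$$(1,0)^*(0,1)\{(0,0),(1,1)\}^*\ \cup\ (1,0)^+.$$
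In the second case the row *overflows*. Let $\mathrm{Cnt}$ be the regular set of nonempty sequences of increment rows whose first row has all old bits $0$. Reading the least significant bit first gives the following fact.

> $(*)$ For every $k\ge1$, the set $\mathrm{Cnt}\cap\mathrm{Grid}_M(\Delta)$ contains exactly one word with $k$ rows. Its $i$-th row overflows exactly when $2^M\mid i$.

**Lemma 5.4.** *Fix $\Gamma$. Given $n\ge1$ and $d\ge0$, one can construct in time polynomial in $n+d$ a constraint that defines $\mathrm{Grid}_{\exp_{d+1}(n)}(\Gamma)$. It has $O(n+d)$ conjuncts of bounded length, $d$ copying equations, and an alphabet that depends only on $\Gamma$.*

*Proof.* First let $d=0$. Write a mark as a letter $\bullet$ after the marked position, and let $K_0$ be the set of good words. Let $h$ fix $\bullet$ and send all other letters to $\circ$. Let $e$ erase $\bullet$. Take the following conjuncts, for $1\le i\le n$:
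$$
\begin{aligned}
&r_0\in(\circ\bullet)^+, && r_i=\mathtt{replaceAll}(r_{i-1},\circ,\circ\circ),\\
&z\in K_0, && r_n=h(z),\quad x_n=e(z),\\
&t\in\Gamma^+, && x_i=x_{i-1}x_{i-1},\quad x_0=t\#.
\end{aligned}
$$
They say that $z$ is $(t\#)^{2^n}$ with every $2^n$-th position marked, and that $z$ is good. By Lemma 5.3, the possible values of $t$ form $\mathrm{Grid}_{2^n}(\Gamma)$.

For the flow sequence, delete the equations of the first line forwards. Delete $r_n=h(z)$ backwards and $x_n=e(z)$ forwards. Then delete the last line backwards, from $x_n$ down to $x_0$.

For the inductive step, take a copy of $\Delta$ disjoint from $\Gamma$, and suppose that $\psi$ defines $\mathrm{Grid}_M(\Delta)$ at $t'$. Let $K$ consist of the words $c_1\rho_1\cdots c_k\rho_k$ such that:

- each $c_i$ lies in $\Gamma\cup\{\#\}$, each $\rho_i$ is a row over $\Delta$, and $\rho_1\cdots\rho_k\in\mathrm{Cnt}$;
- $c_1\cdots c_k$ is good when we mark those $c_i$ for which $\rho_i$ overflows.

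This language is regular and independent of $M$. Writing $\mathrm{pr}$ for projection to a subalphabet, add to $\psi$ the conjuncts
$$
\begin{aligned}
&z\in K,\qquad u\in(\star\#)^+,\qquad t\in\Gamma^+,\\
&t'=\mathrm{pr}_\Delta(z),\qquad x=\mathrm{pr}_{\Gamma\cup\{\#\}}(z),\qquad x=\mathtt{replaceAll}(u,\star,t).
\end{aligned}
$$
By $(*)$, a value $t$ is possible exactly when some $(t\#)^m$, marked at every $2^M$-th position, is good. By Lemma 5.3 this means $t\in\mathrm{Grid}_{2^M}(\Gamma)$. The three new equations are deleted backwards, forwards and backwards, in the order shown.

Each inductive step adds one copying equation. Alternating between two copies of $\Delta$ keeps the alphabet fixed. ∎

### 5.2 The Reductions

*Proof of Theorem 5.1.* Fix a nondeterministic one-tape Turing machine that may print one letter of output at each step. We use the usual encoding of its runs by grids.

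A tile records the contents of a cell before and after a step, and has an end flag. The contents include the state if the cell is scanned, and the tile of the cell scanned before the step also records the transition. The relation $V$ equates the new contents of one tile with the old contents of the other. Rows that describe a legal step within the available cells form a regular language.

Let $H_w$ be the set of sequences of such rows that start from the initial configuration on $w$ and end in an accepting configuration. It is the intersection of a fixed regular language with one given by an expression of length $O(|w|+1)$. Let $\mathrm{out}$ be the morphism that extracts the printed letters. For $M>|w|$, the set
$$\mathrm{out}\big(H_w\cap\mathrm{Grid}_M(\Gamma)\big)$$
consists of the outputs of the accepting runs on $w$ that use at most $M$ cells. Let $\psi_{d,n}$ be the constraint of Lemma 5.4, defining this grid language at $t$ for $M=\exp_{d+1}(n)$.

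*(a), (c).* The constraint $\psi_{d,n}\land t\in H_w$ is satisfiable exactly when the machine accepts $w$ in space $\exp_{d+1}(n)$. For (a), choose $n$ polynomial in $|w|$. For (c), choose $n=|w|+1$ and $d$ elementary in $|w|$.

*(b).* Take a language in $(d+2)$-NEXPTIME. A word $w$ belongs to it exactly when there is an accepting computation tableau, which we write as a bit string $\beta$ of length $B=\exp_{d+2}(\mathrm{poly}(|w|))$. A deterministic verifier that can query the bits of $\beta$ checks the tableau window by window in space $O(|w|+\log B)$.

Replace each query for $\beta_i$ by the following routine.

1. Compute the $i$-th prime $p_i$ by trial division. It has $O(\log B)$ bits.
2. Print $a^j\#$ for a nondeterministically chosen $j\ge0$, storing only $j\bmod p_i$.
3. Answer $1$ if $p_i\mid j$, and $0$ otherwise.

The resulting machine uses space $\exp_{d+1}(n)$ for some $n$ polynomial in $|w|$. For this machine, consider
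$$
\begin{aligned}
&\psi_{d,n}\ \land\ t\in H_w\ \land\ x=\mathrm{out}(t)\\
&\quad\land\ x=\mathtt{replaceAll}(u,\star,y)\ \land\ u\in(\star\#)^*\ \land\ y\in a^*.
\end{aligned}
$$
It is orderable: after $\psi_{d,n}$, delete the first new equation forwards and the second backwards. It is satisfiable exactly when some accepting run chooses the same $j$ at every query.

In such a run, all answers come from the single string with $\beta_i=1\iff p_i\mid j$. That string is therefore an accepting tableau. Conversely, an accepting tableau $\beta$ gives such a run with $j=\prod_{\beta_i=1}p_i$. ∎

## 6 The Size of Proofs

Theorem 5.1 does not exclude refutations with few inferences, because one inference may manipulate an enormous automaton. We now bound the number of inferences directly.

Let a *sequent* consist of the equations of a constraint and finitely many memberships $v\in L$, where $L$ is an arbitrary language. An inference with conclusion $S$ and premises $S_1,\dots,S_k$, where $k\ge0$, is *local* if there is one equation $\phi$ with the following property:

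> Every assignment that satisfies $\phi$ and the memberships of $S$ satisfies the memberships of some $S_i$.

A *local refutation* is a finite tree of local inferences whose root is the given constraint. Its leaves are inferences with $k=0$.

The rules `Close`, `Intersect`, `Fwd-Prop`, `Bwd-Prop` and `Cut` of [1] are local. So are their variants with overapproximations or non-regular languages.

**Theorem 6.1.** *For every $d\ge1$ there is an unsatisfiable orderable constraint whose local refutations all have at least $\exp_{d+1}(1)$ nodes. It has $O(d)$ conjuncts of bounded length over a fixed alphabet, and its only function is `replaceAll`.*

*Proof.* Put $M=\exp_{d+1}(1)$. By Lemma 5.4, take constraints $\psi_0,\psi_1$ on disjoint variables that define $\mathrm{Grid}_M(\Delta)$ at $t_0,t_1$. Let $C_0$ consist of the words of $\mathrm{Cnt}$ whose last row overflows, and let $C_1=\mathrm{Cnt}\setminus C_0$. Let $h$ send end tiles to $a$ and erase the others. For $b\in\{0,1\}$, put
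$$\chi_b\ :=\ \psi_b\ \land\ t_b\in C_b\ \land\ s_b=h(t_b)\ \land\ s_b=\mathtt{replaceAll}(x,\star,y).$$
Our constraint is
$$\chi_0\land\chi_1\land x\in a^*\star\ \land\ y\in a^*.$$
It is orderable: after each $\psi_b$, delete the next equation forwards and the last backwards. By $(*)$, the values $x=a^i\star$ and $y=a^k$ extend to a solution of $\chi_0$ exactly when $i+k$ is a positive multiple of $2^M$. They extend to a solution of $\chi_1$ exactly when $2^M\nmid i+k$. So the constraint is unsatisfiable.

Suppose that a local refutation has fewer than $M$ nodes. By the pigeonhole principle there are distinct $i,j<2^M$ such that $a^i\star$ and $a^j\star$ satisfy the memberships on $x$ at exactly the same nodes.

Define $\sigma$ as follows. Put $x=a^i\star$ and $y=a^{2^M-i}$, and extend these values to a solution of $\chi_0$. Give the remaining variables of $\chi_1$ their values in a solution of $\chi_1$ with $x=a^j\star$ and the same $y$. Let $\sigma'$ be $\sigma$ with $x$ changed to $a^j\star$.

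Every equation holds under $\sigma$ or under $\sigma'$. The two assignments satisfy the memberships of exactly the same nodes, and the root is such a node. By locality, every such node has a child of the same kind. This is impossible in a finite tree. ∎

## 7 Related Work

**Complexity of String Constraints.** Lin and Barceló [4] proved EXPSPACE-completeness for straight-line constraints with concatenation and transducers. Variable replacements were studied in [3], and chain-free constraints in [5]. The rules of RCP come from [6], and the orderable fragment from [1].

The closest work is that of Chen et al. [2]. They show that straight-line constraints over our functions are EXPSPACE-complete, however many copying equations occur. With nondeterministic transducers, they obtain EXPSPACE-completeness for constant replacements and a non-elementary lower bound for arbitrary ones. They trace the latter to repeated product constructions, each costing an exponential.

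We therefore claim neither the copy-free case nor non-elementary hardness itself as new. Our additions are the matching bounds for each $d$, the nondeterministic time levels, the trichotomy and Theorem 6.1. Aiswarya, Mal and Saivasan [11] prove 2-NEXPTIME-completeness for a different logic, based on the subword order and context-free constraints.

**Proof Techniques.** Keeping intersections unevaluated and guessing state pairs for a replacement, as in Section 4.1, follows [2, 3]. Those papers also use replacement to produce copies for hardness proofs. Nested counters go back to Stockmeyer [12], and Engelfriet [13] obtained hierarchies with one exponential per level for iterated stack automata. Storing bits as residues modulo primes is due to Stockmeyer and Meyer [14]. Compressed solutions were used for word equations by Plandowski and Rytter [15]. The proof of Theorem 6.1 is a cut-and-paste argument of the kind used in communication complexity.

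## 8 Conclusion and Future Work

For concatenation, reversal, rational functions and `replaceAll` with constant patterns, we have found how far the completeness theorem for RCP can be turned into an elementary decision procedure. Among regular domains for the replacements, exactly the bounded ones permit it. With unrestricted replacements, neither cuts nor richer classes of languages give local refutations of elementary size.

Our upper bounds do not treat two-way transducers or polyregular functions, which [1] also admits. It would be interesting to classify the polyregular functions that keep the orderable fragment elementary. We also leave open whether Theorem 6.1 extends to calculi that propagate relations of a fixed arity.

## A Proofs for Section 3

*Proof of Lemma 3.1.* We may assume that the automaton is trim and has no $\varepsilon$-transitions. Suppose that two closed paths at the same state have labels $\alpha,\beta$ with $\alpha\beta\ne\beta\alpha$. Then $w_0=\alpha\beta$ and $w_1=\beta\alpha$ give the inclusion in part 2. In this case $Y$ has exponential growth, so it is not bounded.

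Otherwise the labels of the closed paths at each state $q$ commute pairwise. They are therefore powers of one word $r_q$, which can be chosen of length at most $n$. Decompose an accepting path by repeatedly moving to the last visit of the current state and then taking one transition. Its label has the form
$$r_{q_0}^{j_0}a_1r_{q_1}^{j_1}\cdots a_mr_{q_m}^{j_m}$$
with distinct states $q_i$. This is the form in part 1. There are finitely many such shapes, so $Y$ is bounded. ∎

## B Proofs for Section 4

*Proof of Lemma 4.3.* Suppose that the support has $s>\kappa(G)$ elements. Then $s+1\le2^{s/2}$ and $|G|<2^{s/2}$, so $2^s>(s+1)|G|$. Hence two distinct subsets $B,B'$ of the support have the same cardinality and sum.

As long as the multiset contains $B$, remove one copy of $B$ and add one copy of $B'$. This preserves cardinality and sum and introduces no new element. Eventually an element of $B\setminus B'$ disappears. Repeat until the support is small enough. ∎

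*Proof of Lemma 4.4.* We use the following fact [16, 17]. The Boolean powers of the adjacency matrix of a digraph with $N$ vertices are periodic from exponent $(N-1)^2+1$ on. Their period is the least common multiple of the periods of the strongly connected components that contain an edge. Here the period of a component is the greatest common divisor of the lengths of its closed walks.

Apply this to the digraph on $Q\times G$ with an edge $(p,g)\to(q,g+h)$ whenever $(p,h,q)\in\mu_A(w)$. For $j\ge1$, we have $(p,h,q)\in\mu_A(w^j)$ exactly when there is a walk of length $j$ from $(p,0)$ to $(q,h)$. So it suffices to show that the period of each component divides $P$.

Take a walk of length $|Q|$ inside the component. Two of its vertices have the same first coordinate. They are $(q,g)$ and $(q,g+h)$, where $(q,h,q)\in\mu_A(w^c)$ and $1\le c\le|Q|$. Since the component is strongly connected, $g+h+h'=g$ for some $h'$.

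Consider one factor $\mathbb N_{\theta',p'}$ of $G$. If the coordinate of $g$ is below $\theta'$, this equality forces the coordinate of $h$ to be $0$. Otherwise, adding a multiple of $p'$ leaves the coordinate of $g$ unchanged. Hence $g+\pi(G)h=g$.

There is thus a closed walk of length $c\,\pi(G)$ through $(q,g)$, and this length divides $P$. ∎

*Proof of Lemma 4.5.* Let $B$ be the product counting automaton for $T(L(A))$, and let $Q$ and $G$ now denote its states and monoid. Each transition of $B$ reads at most one letter of $x$ and records at most one input letter of $T$. It suffices to find an accepting path on $x$ that, as a word of transitions, has a small SLP.

Start with a shortest accepting path on $x$, which we may assume is nonempty. Every block of $\varepsilon$-transitions in it is shorter than $|Q||G|$. Otherwise a pair (state, weight so far) would repeat within the block, and the path could be shortened.

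Assign each $\varepsilon$-transition to the nearest letter on its left, or to the first letter if there is none. In the derivation tree of $x$, replace each leaf by a balanced binary tree over the at most $2|Q||G|$ transitions of that letter. If $x$ is empty, use one balanced tree. The leaves of the resulting tree spell the path, and its height is at most $\ell+\log_2(|Q||G|)+2$.

The *type* of a node consists of its height, the first and last state of its subpath, and the word that this subpath reads. That word is empty or is the value of a nonterminal, so there are polynomially many types. Nodes of the same type root disjoint subtrees. Replacing a subtree by another of the same type gives a path on $x$ with the same endpoints, and changes the type of no node outside that subtree.

Process the types in order of increasing height. For each type, apply Lemma 4.3 to the multiset of weights of its current subtrees. Choose one existing subtree for each surviving weight. Overwrite all subtrees of this type with copies of the chosen ones, using the new multiplicities. The total weight is unchanged, so the path still accepts.

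This operation only copies existing subtrees, so it creates no new subtree of a type processed earlier. At the end, each type has at most $\kappa(G)$ distinct subtrees. One nonterminal for each distinct subtree gives the required SLP. ∎

## C Proofs for Section 5

*Proof of Corollary 5.2.* If $Y$ is finite, guess the value of each replacement variable and record it as a regular constraint. Every copying equation becomes a transducer equation, and the flow sequence remains valid. Theorems 4.1(a) and 5.1 with $d=0$ give EXPSPACE-completeness. The other upper bounds are Theorem 4.1(b) with $d=0$ and Theorem 4.1(c).

For the remaining lower bounds, note that every copying equation in Section 5 has the form $x=\mathtt{replaceAll}(u,\star,t)$ with $u\in(\star\#)^*$. We may assume that $\star$ and $\#$ do not occur in $Y$. We encode $t$ inside $Y$ as $\mathrm{enc}(t)=v\,c(t)\,v'$, for a morphism $c$ chosen as follows.

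- If $Y$ is infinite, it contains some $vw^*v'$ with $w\ne\varepsilon$. For the unary replacement in part (b) with $d=0$, put $c(a)=w$.
- If $Y$ is not bounded, use Lemma 3.1 and let $c$ send the tiles to distinct words of equal length in $\{w_0,w_1\}^+$.

Let $\mathrm{dec}$ be the rational function that inverts $\mathrm{enc}$ on each $\#$-terminated block. Replace the copying equation by
$$x=\mathrm{dec}(x')\ \land\ x'=\mathtt{replaceAll}(u,\star,y)\ \land\ y=\mathrm{enc}(t)\ \land\ y\in Y.$$
This defines the same relation between $x$, $u$ and $t$. The three equations can be deleted backwards in the order shown. Hardness follows from Theorem 5.1.

Finally, consider straight-line constraints with rational relations, that is, constraints whose equations and relations can all be deleted backwards. An assignment $x\in T(y)$ is equivalent to
$$x=\mathrm{out}(z)\ \land\ y=\mathrm{in}(z),$$
where the fresh variable $z$ ranges over the accepting paths of $T$, and the two morphisms extract output and input. These equations can be deleted backwards and forwards, respectively. So the upper bounds transfer.

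Conversely, every forward step in our hard instances deletes an equation $x=T(z)$. Reading it as the assignment $z\in T^{-1}(x)$ makes the step backward. So the lower bounds transfer as well. ∎
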